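\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\res}{\mathsf e}
\newcommand{\fn}{\mathfrak n}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}
\title[Emergence times and rank of Hessian outliers]{Emergence times and rank of Hessian outliers along stochastic gradient descent for the XOR mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when, and how many, outliers appear in the second-layer Hessian of a two-layer ReLU network trained by online SGD with weight decay on the XOR Gaussian mixture. The signal-to-noise ratio $\lambda$ is fixed and the step size is of order $1/d$. From a random start, neuron $i$ aligns with a cluster mean after $\frac{\pi d}{4\lambda^2}(\log d+\chi_i)^2$ steps, and we identify the joint limit law of the shifts $\chi_i$ and of the means chosen. Outliers emerge later by an explicit factor, provided the weight decay is below a sharp threshold. For large $\lambda$ their number is the number of distinct means chosen, and the neurons do not choose independently. Under the usual Gaussian initialization they repel: a network of width four finds all four clusters with probability tending to $3/8$ as $\lambda\to\infty$, against $3/32$ for independent choices. Under small initialization they attract: the probability of rank deficiency decays in the width $K$ only like $e^{-\Theta(\sqrt K)}$, or like a power of $K$.
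\end{abstract}
\maketitle

\section{Introduction}

A recurring observation about neural networks is that the Hessian of the loss develops a few large eigenvalues, and that training concentrates near the corresponding eigenvectors \cite{Sag,GRD}. Ben Arous, Gheissari, Huang and Jagannath \cite{BGHJ1} gave this picture a mathematical form for online stochastic gradient descent (SGD) on high-dimensional Gaussian mixtures. Their multilayer example is the four-cluster XOR mixture, learned by a two-layer ReLU network of width $K$. There the outliers of the second-layer block are created by training, and there are fewer than four of them when the network misses a cluster. Two quantitative questions lie behind this picture. At what time do the outliers appear, and what is the law of their number?

The spectrum at a given point of parameter space is now well understood. For a large class of models, \cite{BGHJ2} expresses its bulk and outliers through finitely many summary statistics, at every signal-to-noise ratio $\lambda$. See also \cite{MW} for the Hessian along full-batch gradient descent. Our two questions therefore concern the dynamics of the summary statistics.

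For $O(d)$ steps in dimension $d$, these statistics follow an ODE \cite{RGKZ,BGJ22}. In the XOR problem, however, the set where the weights have zero overlap with the means is invariant for this ODE at every finite $\lambda$, and a random initialization lies on that set in the limit. Refinetti et al.\ \cite{RGKZ} start the ODE from nonzero overlaps. Ben Arous, Gheissari and Jagannath \cite{BGJ22} pass to $\lambda=\infty$, where the drift is discontinuous on that set, and give the overlaps independent signs. This yields success probability $3/32$ at $K=4$ and a failure probability exponentially small in $K$. It is the dynamical input for the XOR results of \cite{BGHJ1}.

Escape from such uninformative sets is best understood for single-index models of information exponent two, where the natural scale is $d\log d$ steps \cite{TV,BGJ21}. Arnaboldi et al.\ \cite{AKLS} compute the prefactor for phase retrieval from a linearized ODE. For Boolean XOR, Glasgow \cite{Gla} proves that minibatch SGD on a network of growing width succeeds with $d\,\mathrm{polylog}(d)$ samples. To our knowledge, neither the sharp time nor the law of the outcome was known for the XOR mixture.

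\subsection{Our contributions}
We follow SGD with step size $c_\delta/d$ from a random start, at fixed $\lambda$, and prove the following.
\begin{enumerate}
\item Each neuron aligns abruptly with a cluster mean after $(1+o(1))\frac{\pi}{4\lambda^2}d\log^2d$ steps. The constant does not depend on $c_\delta$, the width or the weight decay. We identify the random term of order $d\log d$, jointly with the means chosen (Theorem~\ref{thm:align}).
\item There is an explicit threshold $\Lambda$ for the weight decay $\beta$. Above it the weights collapse to zero. Below it the first outlier emerges later than the alignment by the factor $\Lambda/(\Lambda-\beta)$, and it is carried by one neuron (Theorem~\ref{thm:first}).
\item For large $\lambda$, uniformly in $K$, one outlier emerges for each chosen mean, at times separated by order $d\log d$ (Theorem~\ref{thm:final}).
\item The choices of the neurons are dependent. They repel under an initialization of order one and attract under a small one. In the second case overparametrization does not make failure exponentially unlikely (Theorems~\ref{thm:repel} and~\ref{thm:attract}).
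\end{enumerate}
Item (1) also shows that the time window in the XOR theorems of \cite{BGHJ1} has to be amended; see Remark~\ref{rem:window}.

\section{Main results}

\subsection{Data model}
Let $\mu,\nu\in\R^d$ be orthonormal. A sample $(y,Y)$ has $Y\sim\cN(\vartheta,I_d/\lambda)$ with $\vartheta$ uniform on $\{\pm\mu,\pm\nu\}$. Its label is $y=1$ if $\vartheta=\pm\mu$ and $y=0$ otherwise. The parameter is $\bx=(v,W)\in\R^K\times\R^{K\times d}$, the output is $f(Y)=v\cdot g(WY)$ with $g$ the entrywise ReLU, and the loss is $\mathcal L=-yf+\log(1+e^f)$. With a fresh sample at each step, SGD is
\[
\bx_\ell=(1-\beta\delta)\bx_{\ell-1}-\delta\nabla\mathcal L(\bx_{\ell-1};y^\ell,Y^\ell),\qquad \delta=c_\delta/d .
\]
The width $K$ and the constants $\lambda,\beta,c_\delta>0$ are fixed as $d\to\infty$. We start from
\[
v=\theta_0a^0,\qquad W_i\sim\cN(0,\theta_0^2I_d/d)\ \text{ independently},
\]
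where $a^0\in\R^K$, $\theta_0=\theta_0(d)\to\bar\theta\in[0,\infty)$ and $\log\theta_0=o(\log d)$. A random $a^0$ is handled by conditioning. The setting of \cite{BGHJ1,BGJ22} is $\theta_0=1$ and $a^0\sim\cN(0,I_K)$.

Let $\sigma$ be the sigmoid. Given $\widetilde M\ge d$ independent test samples, the second-layer blocks of the empirical Hessian and G-matrix are
\[
\widehat H=\frac1{\widetilde M}\sum\sigma'(f(Y))\,g(WY)^{\otimes2},\qquad
\widehat G=\frac1{\widetilde M}\sum(y-\sigma(f(Y)))^2\,g(WY)^{\otimes2}.
\]
Following \cite{BGHJ1}, the \emph{alignment} of a vector $u$ with a subspace $B$ is $\|P_Bu\|/\|u\|$.

\subsection{The limiting objects}
Set
\[
\kappa=\frac{c_\delta}\lambda,\qquad \gamma=\sqrt{\frac\lambda{32\pi}},\qquad \omega=2\gamma\sqrt{8/\kappa}=\frac{\lambda}{\sqrt{\pi c_\delta}} .
\]

\subsubsection{A Gaussian vector}
Given $a\in\R^K$, $\theta\ge0$ and a $K\times K$ matrix $R\succ0$, let $r_i=\sqrt{R_{ii}}$ and $N\sim\cN(0,R/\lambda)$. For $b\in\R^K$ define
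\[
\tau(b)=\tanh\big(\tfrac12\theta^2a\cdot g(b)\big),\qquad \psi_i(b)=\E[\tau(b+N)\one_{b_i+N_i>0}],\qquad J_{ij}=\tfrac12a_i\,\partial_j\psi_i(0).
\]
In the limiting equations below, $\theta=\bar\theta e^{-\beta t}$, $\tau=\tau(N)$, $\one_i=\one_{N_i>0}$ and $\res=y-\frac12-\frac12\tau$, where $(y,Y)$ is a sample independent of $N$. Let $(a,R)$ start from $(a^0,I_K)$ and solve
\begin{equation}\label{eq:ode}
\dot a_i=-\tfrac12\E[\tau\,g(N_i)],\qquad
\dot R_{ij}=-\tfrac1\lambda(JR+RJ^T)_{ij}+\kappa a_ia_j\E[\res^2\one_i\one_j].
\end{equation}
This is the ODE of \cite{BGJ22} on the zero-overlap set, with the weight decay scaled out. By Lemma~\ref{lem:ode}, $a(t)$ has a limit $a^\infty$, and
\begin{equation}\label{eq:ainf}
\sup_{t\ge0}|a(t)-a^0|\le\frac{\bar\theta^2|a^0|}{\lambda}\Big(\frac K{8\beta}+\frac{\kappa|a^0|^2}{16\beta^2}\Big).
\end{equation}
We call $a^0$ \emph{admissible} if no entry of $a^\infty$ vanishes. When $\bar\theta=0$, this means that no entry of $a^0$ vanishes. When $\bar\theta>0$, a Gaussian $a^0$ is admissible with probability $1-O(1/\lambda)$. Put $u_i=\mu$ if $a_i^\infty>0$ and $u_i=\nu$ if $a_i^\infty<0$.

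Let $\tilde J=(\frac12+\frac1\lambda)J$. Let $X^\mu,X^\nu$ be independent processes, started from $\cN(0,I_K)$, with
\begin{equation}\label{eq:sde}
dX^{\mu}=\big(\gamma\diag(\tfrac{a_i}{r_i})-\tilde J\big)X^\mu dt+dM^\mu,\qquad
dX^{\nu}=\big(-\gamma\diag(\tfrac{a_i}{r_i})-\tilde J\big)X^\nu dt+dM^\nu .
\end{equation}
Here $M^\vartheta$ is a continuous Gaussian martingale with $d\langle M_i^\vartheta,M_j^\vartheta\rangle=c_\delta a_ia_j\E[\res^2\one_i\one_j(\vartheta\cdot Y)^2]\,dt$. For admissible $a^0$, Proposition~\ref{prop:linear} shows that
\[
\xi_i=\lim_{t\to\infty}e^{-\omega\sqrt t}X_i^{u_i}(t),\qquad 1\le i\le K,
\]
exists in $L^2$ and is a nondegenerate centered Gaussian vector. Set
\[
\vartheta_i=\sgn(\xi_i)u_i,\qquad \chi_i=\log\frac{8(a_i^\infty)^2}{\xi_i^2},\qquad k=\#\{\vartheta_1,\dots,\vartheta_K\}.
\]

\subsubsection{A growth rate}
Let $h(x)=\E|x+\lambda^{-1/2}\mathsf Z|$ with $\mathsf Z\sim\cN(0,1)$, and let
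\[
\alpha_0(x,z)=\frac{h(x)-h(z)}8,\qquad A(x)=\frac{(1-x^2)h'(x)}{8x},\qquad A(0)=\gamma .
\]
By Lemma~\ref{lem:planar} there is a unique $(x_*,q_*)\in(0,1)^2$ such that
\begin{equation}\label{eq:fixed}
A(x_*)=\frac{\kappa q_*}{16},\qquad(1-q_*^2)\,\alpha_0(x_*,0)=\frac{\kappa q_*^3}{16}.
\end{equation}
Define $\Lambda=\alpha_0(x_*,0)/q_*>0$. For large $\lambda$ and small $\kappa$ it equals $\frac18(1-\sqrt{2/(\pi\lambda)})+O(\kappa+\lambda^{-1})$.

\subsection{Results and discussion}
Let $\ell_i$ be the first step at which the alignment of $W_i$ with $\mathrm{Span}(\mu,\nu)$ reaches $x_*/2$. Let $\vartheta_i^d\in\{\pm\mu,\pm\nu\}$ be the mean having the largest overlap with $W_i$ at that step.

\begin{thm}\label{thm:align}
For all $\lambda,\beta,c_\delta>0$ and every admissible $a^0$,
\[
\Big(2\lambda\sqrt{\frac{\ell_i}{\pi d}}-\log d,\ \vartheta_i^d\Big)_{i\le K}\ \Longrightarrow\ (\chi_i,\vartheta_i)_{i\le K}.
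\]
Moreover, for every $\varepsilon\in(0,1)$ the following hold with probability $1-o(1)$. The alignment of $W_i$ with $\mathrm{Span}(\mu,\nu)$ is below $\varepsilon$ up to step $\ell_i-\varepsilon d\log d$. At step $\ell_i+\lceil\varepsilon d\log d\rceil$, the overlap $W_i\cdot\vartheta_i^d/\|W_i\|$ is within $\varepsilon$ of $x_*$.
\end{thm}

When the neurons align, the weights have size $e^{-\Theta(\log^2d)}$, so the Hessian is negligible. For a small constant $h_0>0$, let $\ell_H$ be the first step after $d\log d$ at which $\|\widehat H(\bx_\ell)\|\ge h_0$.

\begin{thm}\label{thm:first}
In the setting of Theorem~\ref{thm:align}, fix $D>1$.
\begin{enumerate}
\item If $\beta>\Lambda$, then $\max\{\|\bx_\ell\|:d\log d\le\ell\le d^D\}\to0$ in probability.
\item If $\beta<\Lambda$ and $h_0$ is small enough, then jointly with Theorem~\ref{thm:align},
\[
2\lambda\sqrt{\frac{(1-\beta/\Lambda)\,\ell_H}{\pi d}}-\log d\ \Longrightarrow\ \min_i\chi_i .
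\]
At step $\ell_H$, all entries of $\widehat H$ tend to zero in probability except the diagonal entry of the first neuron to have aligned. The same statements hold with $\widehat G$ in place of $\widehat H$.
\end{enumerate}
\end{thm}

We next describe the remaining outliers. Let $k_d=\#\{\vartheta^d_1,\dots,\vartheta^d_K\}$, so that $k_d\Rightarrow k$. Let $\ell^{(1)}\le\dots\le\ell^{(k_d)}$ be the steps at which the distinct means are first chosen.

\begin{thm}\label{thm:final}
Fix $\beta<1/8$ and put $S_*=\log(\frac1{4\beta}-1)$. For every $\varepsilon>0$ there are $\lambda_0,\kappa_0>0$, depending only on $\beta$ and $\varepsilon$, with the following property. Let $\lambda\ge\lambda_0$, $\kappa\le\kappa_0$, $K\ge1$, $D>1$, and let $a^0$ be admissible. Then with probability $1-o(1)$, for all $\ell\in[\ell_H+d\log^{3/2}d,\ d^D]$:
\begin{enumerate}
\item $\widehat H(\bx_\ell)$ has $k_d$ eigenvalues within $\varepsilon$ of $\beta(1-4\beta)S_*$, and $\widehat G(\bx_\ell)$ has $k_d$ eigenvalues within $\varepsilon$ of $4\beta^2S_*$. Their other eigenvalues are at most $\varepsilon$.
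\item For both matrices, $v$ has alignment at least $1-\varepsilon$ with the span of the top $k_d$ eigenvectors. Also $W_i\cdot\vartheta_i^d\ge(1-\varepsilon)\|W_i\|$ for every $i$.
\end{enumerate}
For $j\le k_d$, the first step after $d\log d$ at which the $j$th eigenvalue of $\widehat H$ exceeds $\frac12\beta(1-4\beta)S_*$ is
\[
\ell_H+(1+\varepsilon_j)\frac{\Lambda}{\Lambda-\beta}\,(\ell^{(j)}-\ell^{(1)})+o_{\bP}(d\log d),\qquad|\varepsilon_j|\le\varepsilon .
\]
\end{thm}

The limit law of the number of outliers is thus that of $k$, which is determined by the orthant probabilities of $\xi$. Two effects correlate the signs of $\xi$. Through $J$, a neuron that leans toward $\mu$ pushes the others toward $-\mu$. Through $M^\mu$, the shared samples push all neurons the same way. In the setting of \cite{BGHJ1} the first effect dominates.

\begin{thm}\label{thm:repel}
Fix $\bar\theta,\beta,c_\delta>0$ and $K\ge4$, and let $a^0\sim\cN(0,I_K)$. With probability tending to one as $\lambda\to\infty$, $a^0$ is admissible and the following holds. Among the neurons with $a_i^0>0$, the one with the largest $|a_i^0|$ chooses one of $\pm\mu$ and all the others choose the opposite mean. The same holds for $a_i^0<0$ and $\pm\nu$. Hence the probability that $k=4$ tends to $1-(K+1)2^{1-K}$, which is $3/8$ at $K=4$.
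\end{thm}

For small initialization only the second effect remains. Let $k_0=16\gamma/\kappa$ and $\mathsf w(r)=(\lambda+2)re^{-2k_0(r-1)}$. Let $\Theta(r)$ solve $(r^2\cos\Theta)'=2r(1-\Theta/\pi)$ with $\Theta(1)=\pi/2$, and set
\begin{equation}\label{eq:rho}
\varrho=\frac{\int_1^\infty(1-\Theta(r)/\pi)\,\mathsf w(r)\,dr}{1+\int_1^\infty\mathsf w(r)\,dr}\in(0,1).
\end{equation}

\begin{thm}\label{thm:attract}
Let $\bar\theta=0$ and fix $\lambda,c_\delta>0$.
\begin{enumerate}
\item If the $a_i^0$ are independent uniform signs, then $\bP(k<4)=K^{-(1-\varrho)/\varrho+o(1)}$ as $K\to\infty$. At $K=4$, $\bP(k=4)=\frac38(\pi^{-1}\arccos\varrho)^2$.
\item If $a^0\sim\cN(0,I_K)$, there are $c,C>0$ such that $e^{-C\sqrt K}\le\bP(k<4)\le e^{-c\sqrt K}$ for large $K$.
\end{enumerate}
\end{thm}

Since $\lambda_0$ and $\kappa_0$ do not depend on $K$, these are probabilities of rank deficiency in the sense of Theorem~\ref{thm:final}. If $\lambda\to\infty$ with $c_\delta$ fixed, then $\varrho\to0$ and part (1) returns the value $3/32$. If $\lambda\to\infty$ with $\kappa$ fixed, then $\varrho\to1/2$, the value becomes $1/24$, and the exponent of $K$ tends to $-1$.

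\begin{rem}\label{rem:window}
Theorems 2.6 and 2.7 of \cite{BGHJ1} assert alignment after $O(1/\delta)$ steps, as $d\to\infty$ with $\lambda$ large and fixed. From a random start this window is incompatible with Theorem~\ref{thm:align}. The comparison made there with the $\lambda=\infty$ system requires overlaps that are already large compared with $\lambda^{-1/2}$. Theorem~\ref{thm:final} confirms the second-layer picture of \cite{BGHJ1} on the longer time scale. At the values $d=1000$ and $\lambda=10$ simulated there, $\frac{\pi}{4\lambda^2}\log^2d\approx0.37$, so the two scales cannot be told apart.
\end{rem}

\begin{rem}
We do not treat $\beta=\Lambda$, inadmissible $a^0$, or the spectrum after the first outlier outside the regime of Theorem~\ref{thm:final}. The decay of $\bP(k<4)$ in $K$ at fixed $\lambda$ and $\bar\theta>0$ is also left open.
\end{rem}

\subsection{Outline and ideas of proof}
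Homogeneity of the ReLU lets us scale out the weight decay (Section~\ref{sec:stats}). In the rescaled variables the second layer freezes, while gradient noise makes the first-layer norms grow like $\sqrt t$. The overlaps then grow like $d^{-1/2}e^{\omega\sqrt t}$, which explains the second logarithm. Section~\ref{sec:linear} proves a Gaussian limit for their amplitude. In Section~\ref{sec:escape} the neurons decouple and each follows a perturbed planar ODE. We integrate this ODE through a blow-up of the second-layer weight and then follow the regrowth of the norm. Section~\ref{sec:proofs} deduces the theorems.

Several ingredients have precedents. Trading weight decay for a rescaling, and the decay of the effective step size through norm growth, are known for scale-invariant networks \cite{LA,ALL}. The balance between layers is from \cite{DHL}, and decoupling at small norm is used in \cite{MBG,Gla}. The logarithm of a Gaussian amplitude is the classical correction to exit times from an unstable equilibrium \cite{Bak}. Diffusive limits near fixed points of the summary statistics, on bounded time intervals, were developed in \cite{BGJ22}.

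\subsection{Global notation}
We write $L=\log d$ and $t_\circ=L^{3/2}$. The symbol $\iota$ stands for $d^{-1/2}$ times a fixed power of $L$, and this power may change from line to line. Unless stated otherwise, constants may depend on all fixed parameters and on $a^0$.

\section{Analysis of the summary statistics}\label{sec:stats}

\subsection{Preliminary calculations and notation}
Write $\bx_\ell=\theta\cdot(a,w)$ with $\theta=\theta_0(1-\beta\delta)^\ell$. Put $\eta=\delta/(1-\beta\delta)$ and measure time by $t=\ell\eta$, so that $\theta=\theta_0e^{-(\beta+O(1/d))t}$. One step of SGD becomes
\[
a_i\leftarrow a_i+\eta\,\res\,g(w_i\cdot Y),\qquad w_i\leftarrow w_i+\eta\,\res\,a_i\one_iY,
\]
where now $\one_i=\one_{w_i\cdot Y>0}$, $\tau=\tau(wY)$ and $\res=y-\sigma(f)=y-\frac12-\frac12\tau$. Let
\[
R=ww^T,\quad r_i=\|w_i\|,\quad m=w\mu,\quad n=w\nu,\quad (x_i,z_i,q_i)=(m_i,n_i,a_i)/r_i .
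\]
For $d>K$, almost surely $R\succ0$ at every step. The \emph{drift} of a statistic is its conditional mean increment divided by $\eta$. The drifts are
\begin{equation}\label{eq:drifts}
\begin{gathered}
a_i:\ \E[\res\,g(w_i\cdot Y)],\qquad m_i:\ a_i\E[\res\one_i\,\mu\cdot Y],\qquad n_i:\ a_i\E[\res\one_i\,\nu\cdot Y],\\
R_{ij}:\ a_i\E[\res\one_i\,w_j\cdot Y]+a_j\E[\res\one_j\,w_i\cdot Y]+a_ia_j\big(\kappa\E[\res^2\one_i\one_j]+O(d^{-1/2})\big).
\end{gathered}
\end{equation}
At $m=n=0$, Gaussian integration by parts turns those of $a$ and $R$ into \eqref{eq:ode}.

Consider first the part $y-\frac12$ of $\res$. Since $g(s)+g(-s)=|s|$, we have $\E[(y-\frac12)g(w_i\cdot Y)]=r_i\alpha_0(x_i,z_i)$. Differentiating in $w_i$ gives
\begin{equation}\label{eq:b0}
\begin{gathered}
\E[(y-\tfrac12)\one_i\,\mu\cdot Y]=b_0(x_i,z_i),\qquad \E[(y-\tfrac12)\one_i\,\nu\cdot Y]=-b_0(z_i,x_i),\\
b_0(x,z):=x\alpha_0(x,z)+\tfrac18\big((1-x^2)h'(x)+xzh'(z)\big)=\gamma x\,\big(1+O(x^2+z^2)\big).
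\end{gathered}
\end{equation}
Here $h$ is smooth, even and $1$-Lipschitz, with $h''(0)=8\gamma$. In particular $\alpha_0=\frac\gamma2(x^2-z^2)+O(x^4+z^4)$. By the symmetry $Y\mapsto-Y$, we also have $\E[(y-\frac12)^2\one_i]=\frac18$.

For the part involving $\tau$, integration by parts on each cluster gives
\begin{equation}\label{eq:ibp}
\E[\tau\one_i\,\mu\cdot Y]=\tfrac14\big(\psi_i(m)-\psi_i(-m)\big)+\tfrac1{4\lambda}\sum_{b=\pm m,\pm n}m\cdot\nabla\psi_i(b),
\end{equation}
and likewise for $\nu$ with $m$ and $n$ exchanged. Let $\mathsf p_i\le\sqrt\lambda/r_i$ be the density of $b_i+N_i$ at zero. With $\tau$ and the indicators evaluated at $b+N$,
\begin{equation}\label{eq:dpsi}
\partial_j\psi_i(b)=\tfrac12\theta^2a_j\E[(1-\tau^2)\one_i\one_j]+\one_{i=j}\,\mathsf p_i\,\E[\tau\mid b_i+N_i=0].
\end{equation}
Given $b_i+N_i=0$, the mean of $|b+N|$ is at most $|b|+(|b|/r_i+\lambda^{-1/2})\sqrt{\Tr R}$. Therefore
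\begin{equation}\label{eq:psibound}
|\partial_j\psi_i(0)|\le\theta^2|a|\frac{\sqrt{\Tr R}}{r_i},\qquad
\sup_{|b|\le1}|\nabla\psi_i(b)|\le C\theta^2|a|\sqrt{\Tr R}\quad\text{if }r_i\ge c .
\end{equation}

\begin{lem}\label{lem:ode}
The solution of \eqref{eq:ode} exists for all time with $R\succ0$. It satisfies $|a|\le|a^0|$ and $\Tr R\le K+\kappa|a^0|^2t$. The limit $a^\infty$ exists and \eqref{eq:ainf} holds.
\end{lem}
\begin{proof}
The coefficients are smooth on $\{R\succ0\}$. Since $\tau$ has the sign of $a\cdot g(N)$, the norm $|a|$ does not increase. We have
\begin{equation}\label{eq:balance}
\dot R_{ii}=2a_i\dot a_i+\kappa a_i^2\E[\res^2\one_i],\qquad \E[\res^2\one_i]=\tfrac18+\tfrac14\E[\tau^2\one_i]\in[\tfrac18,\tfrac14],
\end{equation}
which gives the bound on $\Tr R$. As $|\dot a_i|\le r_i/(2\sqrt\lambda)$, it also gives $\dot R_{ii}\ge-2R_{ii}/c_\delta$. By \eqref{eq:psibound}, $J$ is then bounded on bounded time intervals. The last term in the equation for $R$ is positive semidefinite. So $R\succeq\Pi\Pi^T\succ0$, where $\Pi$ is the propagator of $-J/\lambda$, and the solution is global. Finally, integrate $|\dot a|\le\theta^2|a|\Tr R/(4\lambda)$.
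\end{proof}

\subsection{Pathwise approximation}
For a given neuron we drop the index $i$ and set
\[
\alpha=\E[\res\,g(w_i\cdot Y)]/r_i,\qquad b^\vartheta=\E[\res\one_i\,\vartheta\cdot Y],\qquad \zeta=\E[\res^2\one_i].
\]
These are evaluated at the current state of SGD.

\begin{lem}\label{lem:path}
Fix $D$. The following hold with probability $1-o(1)$.
\begin{enumerate}
\item For $t\le L^3$, as long as $|a|^2+\Tr R\le L^3$, each of $a_i,a_i^2,R_{ij}$ equals its initial value plus the time integral of its drift, up to $O(\iota)$.
\item On $[t_\circ,d^D]$, as long as all $|q_j|\le2$, the process $U=(x,z,q,\log r)$ of each neuron is within $O(\iota)$ of a Lipschitz path satisfying, up to additive errors $O(\iota)$,
\begin{equation}\label{eq:true}
\begin{aligned}
\dot x&=q(b^\mu-x\alpha)-\tfrac\kappa2\zeta q^2x,&\qquad \dot q&=(1-q^2)\alpha-\tfrac\kappa2\zeta q^3,\\
\dot z&=q(b^\nu-z\alpha)-\tfrac\kappa2\zeta q^2z,& \tfrac d{dt}\log r&=q\alpha+\tfrac\kappa2\zeta q^2 .
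\end{aligned}
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Call a sample typical if $|\mu\cdot Y|$, $|\nu\cdot Y|$ and all $|w_j\cdot Y|/r_j$ are at most $L$, and $|\eta\|Y\|^2-\kappa|\le Ld^{-1/2}$. Given the past, a sample is atypical with probability at most $e^{-cL^2}$. So with probability $1-o(1)$ all samples up to time $d^D$ are typical. Restricting the expectations in \eqref{eq:drifts} to typical samples changes them by less than any power of $1/d$, on the scale of the current weights.

On a typical sample the increments in (1) are at most $\eta L^C$. In (2), the increments of $a_i,m_i,n_i$ are $O(\eta Lr_i)$ and that of $R_{ii}$ is $O(\eta Lr_i^2)$. The increment of $U$ is thus its first-order Taylor term plus $O(\eta^2L^2)$. By \eqref{eq:drifts}, the conditional mean of that term is $\eta$ times the right side of \eqref{eq:true}, up to $O(\eta\iota)$. Azuma's inequality and a union bound show that the stopped martingale parts oscillate by $O(\iota)$ on every interval of length at most $L^3$. This proves (1).

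For (2), write $U(t)-U(t_\circ)$ as the integral of the right side of \eqref{eq:true} plus an error $E(t)$. Replace $E$ by its linear interpolation between the times $t_\circ+\mathbb N$. This moves $U$ by $O(\iota)$, and the interpolation has slope $O(\iota)$.
\end{proof}

\section{Analysis of the SGD trajectories: the linear phase}\label{sec:linear}

From now on $a^0$ is admissible. Define $Z^\mu=\sqrt d\,e^{-\omega\sqrt t}\,m$, $Z^\nu=\sqrt d\,e^{-\omega\sqrt t}\,n$ and $Z=(Z^\mu,Z^\nu)$.

\begin{prop}\label{prop:linear}
The vector $\xi$ exists and is a nondegenerate centered Gaussian. The vectors $Z(t_\circ)$ are tight, and $(Z_i^{u_i}(t_\circ))_i\Rightarrow\xi$. With probability $1-o(1)$, we have $a(t_\circ)=a^\infty+o(1)$, and for all $t\le t_\circ$,
\begin{equation}\label{eq:linbounds}
|m|+|n|\le d^{-1/3},\qquad|a|\le C,\qquad r_i^2\asymp1+t,\qquad r_i^2=\tfrac\kappa8a_i(t)^2\,t+O(1).
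\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1: bounded times.} We claim that for each $T$, the process $(a,R,\sqrt d\,m,\sqrt d\,n)$ converges weakly on $[0,T]$ to the solution of \eqref{eq:ode} and \eqref{eq:sde}.

Stop the process when $(a,R,m,n)$ leaves a small compact neighborhood of the path $(a(t),R(t),0,0)$ given by \eqref{eq:ode}. In that neighborhood $(wY,\mu\cdot Y,\nu\cdot Y)$ is a nondegenerate Gaussian on each cluster. So the expectations in \eqref{eq:drifts} and the conditional covariances are smooth in $(a,R,m,n,\theta)$. The drifts of $m,n$ vanish at $m=n=0$, and their increments have variance $O(\eta^2)$. The inequalities of Doob and Gronwall give $\E\sup_{t\le T}d\,(|m|^2+|n|^2)=O(1)$. By Lemma~\ref{lem:path}(1) and Gronwall's inequality, $(a,R)$ converges uniformly in probability to the solution of \eqref{eq:ode}. In particular the process is stopped with probability $o(1)$.

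We use the martingale central limit theorem \cite[Theorem 7.1.4]{EK}. It applies to martingales whose largest jump vanishes in $L^2$ and whose predictable covariations have vanishing jumps and converge in probability to a continuous deterministic function. They converge to the continuous Gaussian martingale with that covariation. The martingale parts of $\sqrt d\,(m,n)$ have increments with fourth moment $O(d^{-2})$, and their covariations converge to those of $(M^\mu,M^\nu)$. The cross covariation vanishes because $\E[(\mu\cdot Y)(\nu\cdot Y)\mid y]=0$. We apply the theorem conditionally on the initialization.

By \eqref{eq:b0} and \eqref{eq:ibp}, the drift of $\sqrt d\,(m,n)$ is the linear drift in \eqref{eq:sde} plus $o_\bP(1)$. The solution of a linear integral equation depends continuously on its forcing, so the claim follows.

\emph{Step 2: the norms.} Let $\varsigma$ be the smaller of $t_\circ$ and the first time that $|m|+|n|>d^{-1/3}$. We apply Lemma~\ref{lem:path}(1) before $\varsigma$; the bounds obtained show that its size condition is never violated.

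We have $|r_i\alpha_0(x_i,z_i)|\le d^{-1/3}$ and $\tau\,a\cdot g(wY)\ge0$. Hence $|a|^2\le|a^0|^2+o(1)$. The drift of $r_i^2-a_i^2$ is $\kappa a_i^2\E[\res^2\one_i]+O(\iota)$, so $\Tr R\le C(1+t)$. It follows that $\E[|\tau|(1+|wY|)]\le C\theta^2(1+t)\le Ce^{-\beta t}$. The drift of $a_i$ is therefore $O(e^{-\beta t}+d^{-1/3})$, and $\E[\res^2\one_i]=\frac18+O(e^{-\beta t})$. For $s\le t\le\varsigma$ this gives
\[
|a(t)-a(s)|\le Ce^{-\beta s}+d^{-1/4},\qquad r_i^2(t)=\tfrac\kappa8\int_0^ta_i(s)^2ds+O(1)=\tfrac\kappa8a_i(t)^2t+O(1).
\]
Combined with Step 1, this yields $a(t)=a^\infty+O(e^{-\beta t})+o(1)$ and $r_i^2\asymp1+t$. So for a large constant $T_0$, with probability $1-o(1)$,
\begin{equation}\label{eq:rate}
\frac{\gamma a_i}{r_i}=\sgn(a_i^\infty)\frac{\omega}{2\sqrt t}+O(t^{-3/2}),\qquad T_0\le t\le\varsigma .
\end{equation}
We decrease $\varsigma$ to the first time at which \eqref{eq:rate} or one of the last three bounds in \eqref{eq:linbounds} fails. This changes it with probability $o(1)$.

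\emph{Step 3: the amplitudes.} Let $T_0\le t<\varsigma$. By \eqref{eq:b0}, \eqref{eq:ibp}, \eqref{eq:psibound} and \eqref{eq:rate}, the drift of $Z_i^\vartheta$ is
\[
-\one_{\vartheta\ne u_i}\frac\omega{\sqrt t}\,Z_i^\vartheta+O\big((t^{-3/2}+d^{-1/2})|Z|\big).
\]
Its increments have conditional variance $O(\eta e^{-2\omega\sqrt t})$. Thus in one step the conditional mean of $|Z|^2$ increases by at most $C\eta[(t^{-3/2}+d^{-1/2})|Z|^2+e^{-2\omega\sqrt t}]$. Conditionally on the past at $T_0$, for all $t,T\ge T_0$, we obtain
\begin{equation}\label{eq:L2}
\begin{aligned}
\|Z(t\wedge\varsigma)\|_{L^2}&\le C(1+|Z(T_0)|),\\
\|Z_i^{u_i}(\varsigma)-Z_i^{u_i}(T\wedge\varsigma)\|_{L^2}&\le C(1+|Z(T_0)|)(T^{-1/2}+o(1)).
\end{aligned}
\end{equation}
The vectors $Z(T_0)$ are tight by Step 1. If $|m|+|n|>d^{-1/3}$ at time $\varsigma$, then $|Z(\varsigma)|\ge d^{1/7}$, because $e^{\omega\sqrt{t_\circ}}=d^{o(1)}$. By the first bound this has probability $o(1)$. So $\varsigma=t_\circ$ with probability $1-o(1)$, \eqref{eq:linbounds} holds, and $Z(t_\circ)$ is tight.

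\emph{Step 4: the limit.} Steps 2 and 3 apply to \eqref{eq:ode} and to $\bar Z=e^{-\omega\sqrt t}(X^\mu,X^\nu)$, with no stopping and no error terms in $d$. They show that $\bar Z_i^{u_i}$ is Cauchy in $L^2$. So $\xi$ exists and is a centered Gaussian. Step 1 and the second bound in \eqref{eq:L2}, with $d\to\infty$ and then $T\to\infty$, give the convergence to $\xi$.

The same drift estimate gives $\E[\xi_i\mid\bar Z(T)]=\bar Z_i^{u_i}(T)+O(T^{-1/2}|\bar Z(T)|)$. For large $T$, this linear map from $\R^{2K}$ to $\R^K$ is onto. The vector $\bar Z(T)$ is nondegenerate, because the initial data are and the propagator of \eqref{eq:sde} is invertible. Hence $\xi$ is nondegenerate.
\end{proof}

\section{Analysis of the SGD trajectories: escape and regrowth}\label{sec:escape}

Let $P=\|\bx\|^2=\theta^2\sum_jr_j^2(1+q_j^2)$. We have $|\res-(y-\frac12)|\le|f|/4$ and $\|f\|_{L^2}\le CP$. So up to errors $O(P)$, the system \eqref{eq:true} is the decoupled system
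\begin{equation}\label{eq:free}
\begin{aligned}
\dot x&=qx\big(A(x)+\tfrac18zh'(z)-\tfrac\kappa{16}q\big),&\qquad\dot q&=(1-q^2)\alpha_0(x,z)-\tfrac\kappa{16}q^3,\\
\dot z&=-qz\big(A(z)+\tfrac18xh'(x)+\tfrac\kappa{16}q\big),&\tfrac d{dt}\log r&=q\alpha_0(x,z)+\tfrac\kappa{16}q^2 .
\end{aligned}
\end{equation}
This system is invariant under $x\mapsto-x$ and under $(x,z,q)\mapsto(z,x,-q)$. We use these symmetries, separately for each neuron, to arrange that $q>0$ and $x>0$ at time $t_\circ$.

\subsection{The decoupled system}
\begin{lem}\label{lem:planar}
The equations \eqref{eq:fixed} have a unique solution in $(0,1)^2$. The equilibrium $(x_*,0,q_*)$ of \eqref{eq:free} is linearly stable and attracts every point of $(0,1]\times\{0\}\times(0,1)$. At the equilibrium, $\frac d{dt}\log r=\Lambda$. For large $\lambda$ and small $\kappa$, we have $1-x_*=O(\kappa)$, $1-q_*=O(\kappa)$ and $\Lambda=\frac18(1-\sqrt{2/(\pi\lambda)})+O(\kappa+\lambda^{-1})$, with absolute constants.
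\end{lem}
\begin{proof}
Write $\alpha_0(x)=\alpha_0(x,0)$ and $B(q)=\kappa q^3/(16(1-q^2))$. On $\{z=0\}$ the system is
\[
\dot x=qx\big(A(x)-\tfrac\kappa{16}q\big),\qquad\dot q=(1-q^2)\big(\alpha_0(x)-B(q)\big).
\]
Since $h'$ is positive and concave on $(0,\infty)$, we have $A'<0$ on $(0,1)$, and $A(1)=0$. The functions $\alpha_0$ and $B$ vanish at zero and have positive derivatives on $(0,1)$, and $B(1^-)=\infty$. So the two nullclines cross exactly once. Consider
\[
V=\int_{x_*}^x\frac{\alpha_0(s)-\alpha_0(x_*)}s\,ds+\frac\kappa{16}\int_{q_*}^q\frac{s(s-q_*)}{1-s^2}\,ds .
\]
The cross terms cancel in its derivative, leaving
\[
\dot V=q\,(\alpha_0(x)-\alpha_0(x_*))(A(x)-A(x_*))-\tfrac\kappa{16}q\,(q-q_*)(B(q)-B(q_*)).
\]
This is negative away from the equilibrium. As $V\to\infty$ when $x\to0$ or $q\to1$, orbits stay away from these two sides. Then $\dot q>0$ for small $q$, and $\dot x<0$ at $x=1$. Orbits are therefore precompact and converge to the equilibrium.

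The Jacobian in $(x,q)$ there has sign pattern $\left(\begin{smallmatrix}-&-\\+&-\end{smallmatrix}\right)$, so it has negative trace and positive determinant. The $z$ direction decouples at linear order and contracts. The second equation in \eqref{eq:fixed} says that $q_*\alpha_0(x_*)+\kappa q_*^2/16=\Lambda$.

Finally, $A(x)\ge h'(1)(1-x^2)/8$ gives $1-x_*=O(\kappa)$, and then \eqref{eq:fixed} gives $1-q_*=O(\kappa)$. The expansion of $\Lambda$ follows from $h(0)=\sqrt{2/(\pi\lambda)}$ and $h(x_*)=x_*+O(e^{-\lambda/8})$.
\end{proof}

\subsection{The escape time}
Define
\[
\chi_i^d=\log\frac{8a_i(t_\circ)^2}{Z_i^{u_i}(t_\circ)^2},\qquad t_i=\frac{(L+\chi_i^d)^2}{4\omega^2},\qquad t_{\min}=\min_it_i .
\]
For the rest of this section we work on the events of Lemma~\ref{lem:path} and Proposition~\ref{prop:linear}, and we assume $|\chi_i^d|\le C_1$ for all $i$. The probability of this is arbitrarily close to one for large $C_1$ and $d$. The arguments below are deterministic, and we identify $U$ with the Lipschitz path of Lemma~\ref{lem:path}(2). Let $\varsigma'$ be the smaller of $d^D$ and the first time after $t_\circ$ at which $P>d^{-1/2}$.

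\begin{prop}\label{prop:escape}
There is $\Delta=o(L)$ such that the following hold uniformly for $t\in[t_\circ,\varsigma']$. All $|q_i|\le2$. If $t\le t_i-\Delta$, then $|x_i|+|z_i|=o(1)$. If $t\ge t_i+\Delta$, then $(x_i,z_i,q_i)=(x_*,0,q_*)+o(1)$. Throughout, $x_i>0$, $z_i=o(1)$ and
\begin{equation}\label{eq:logr}
\log r_i=\Lambda(t-t_i)_++o(L)+O(\iota t).
\end{equation}
\end{prop}
\begin{proof}
Before $\varsigma'$, each neuron satisfies \eqref{eq:free} with errors $O(\iota)$. While $q>0$ we have $\frac d{dt}|z|\le O(\iota)$. So $|z|\le Cd^{-1/3}$ for $t\le L^3$, and $z^2$ can be absorbed into $O(\iota)$. Let $\fn$ denote any quantity that is $O(L^{-j})$ for every $j$. Since $m(t_\circ)\asymp d^{-1/2}e^{\omega L^{3/4}}$, both $m(t_\circ)$ and $\iota/m(t_\circ)$ are of this type.

\emph{Stage 1: up to the blow-up.} Divide $(a,m,r)$ by $a(t_\circ)$, so that $a(t_\circ)=1$. Put $M=\log L$, and work in the region
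\[
t\le L^3,\qquad\tfrac12\le a\le2M,\qquad\tfrac12m(t_\circ)\le m\le M,\qquad\tfrac\kappa{16}t\le r^2\le L^4 .
\]
There $x^2=O(m^2/t)=o(1)$. In the variables $a=qr$ and $m=xr$, the system \eqref{eq:free} reads
\begin{gather*}
\dot a=\frac{\gamma m^2}{2r}\Big(1+O\big(\tfrac{m^2}t\big)\Big)+O(\iota),\qquad
\dot m=\frac{\gamma am}r\Big(1+O\big(\tfrac{m^2}t\big)+\fn\Big),\\
\frac{d}{dt}r^2=\frac\kappa8a^2+2a\dot a+O(\iota).
\end{gather*}
In particular $m$ and $r$ increase, and
\begin{equation}\label{eq:intm}
\int_{t_\circ}^t\frac{m^2}r\,ds\le C\int_{t_\circ}^tm\dot m\,ds\le Cm(t)^2 .
\end{equation}
The derivative of $a^2-m^2/2$ is $O(m^2/t_\circ)\frac d{dt}m^2+\fn$. Hence
\[
a^2=1+\tfrac12m^2+O(m^4/t_\circ)+\fn .
\]
By \eqref{eq:linbounds} and \eqref{eq:intm}, it follows that $r^2=\frac\kappa8t+O(1+m^2r)$. Equivalently,
\[
r=\sqrt{\kappa t/8}\,\big(1+O(t^{-1}+m^2t^{-1/2})\big).
\]
So the region can be left only through $m=M$ or $t=L^3$.

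Now let $S=\arcsinh(\sqrt2/m)$, for which $dS/dm=-1/(m\sqrt{1+m^2/2})$. The estimates above give
\[
\dot S=-\frac\omega{2\sqrt t}\Big(1+O\big(t^{-1}+m^2t_\circ^{-1/2}\big)+\fn\Big).
\]
By \eqref{eq:intm}, the errors integrate to $O(M^2t_\circ^{-1/2})=o(1)$. Also $S(t_\circ)=\log(2\sqrt2/m(t_\circ))+o(1)$. Therefore
\[
S(t)+\omega\sqrt t=\tfrac12(L+\chi_i^d)+o(1)=\omega\sqrt{t_i}+o(1).
\]
Since $S>0$, the exit is through $m=M$. There $S=o(1)$, so the exit time is $t_i+o(L)$. At that time $x/q=\sqrt2+o(1)$, $x\asymp M/L$ and $\log r=O(\log L)$.

\emph{Stage 2: the blow-up.} While $x/q\in[1,2]$, $x\ge1/L$ and $x$ is small,
\[
\frac d{dt}\log\frac xq=qA(x)-\frac{(1-q^2)\alpha_0}q+\fn=\gamma q\Big(1-\frac{x^2}{2q^2}+O(x^2)+\fn\Big).
\]
For a small constant $x_0$, the ratio $x/q$ thus stays in $[1,2]$ until $x=x_0$, and $\dot x\ge\gamma x^2/4$ during that time. This stage lasts $O(L/M)=o(L)$. It changes $\log r$ by $o(L)$, because the rate of $\log r$ is bounded.

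\emph{Stage 3: relaxation.} Now $(x,q)$ lies in a fixed compact subset of $(0,1)^2$ and $z=o(1)$. By Lemma~\ref{lem:planar} and continuous dependence, $(x,z,q)$ enters a small neighborhood of the equilibrium in time $O(1)$. By linear stability, its distance to the equilibrium after a further time $s$ is $O(e^{-cs}+\iota)$. Integrating the equation for $\log r$ gives \eqref{eq:logr}.
\end{proof}

\subsection{Regrowth of the norm}
Since $\log\theta_0=o(L)$, \eqref{eq:logr} gives
\begin{equation}\label{eq:logP}
\tfrac12\log P=-\beta t+\Lambda(t-t_{\min})_++o(L)+O(\iota t),\qquad t_\circ\le t\le\varsigma' .
\end{equation}
The $t_i$ are within $O(L)$ of each other, and $\beta t\ge\beta L^{3/2}$. So $\varsigma'>\max_it_i+2L$ for every $\beta>0$. Let $T_*$ be the first time after $t_\circ$ at which $P$ reaches a constant $p_0$.

\begin{prop}\label{prop:regrow}
Let $\beta<\Lambda$ and let $p_0$ be small. On $[\varsigma',T_*]$, every $(x_i,z_i,q_i)$ is within $O(p_0)$ of the equilibrium and $\frac d{dt}\log P=2(\Lambda-\beta)+O(p_0)$. Moreover,
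\begin{equation}\label{eq:Tstar}
T_*=\frac{\Lambda\,t_{\min}}{\Lambda-\beta}+o(L),\qquad\log\|W_i(T_*)\|=-\Lambda(t_i-t_{\min})+o(L).
\end{equation}
\end{prop}
\begin{proof}
By \eqref{eq:logP}, $\varsigma'=O(L^2)$. At that time all neurons are within $o(1)$ of the equilibrium. On $[\varsigma',T_*]$ they solve \eqref{eq:free} with errors $O(P+\iota)$. By linear stability, their distance to the equilibrium is at most
\[
o(1)\,e^{-c(t-\varsigma')}+C\int_{\varsigma'}^te^{-c(t-s)}(P(s)+\iota)\,ds=O(p_0).
\]
This gives the rate of $\log P$, which is at least $\Lambda-\beta$. So $T_*-\varsigma'=O(L)$ and $\int_{\varsigma'}^{T_*}P\,dt=O(1)$. The displayed distance then has time integral $O(1)$. Thus \eqref{eq:logr} and \eqref{eq:logP} remain valid up to $T_*$, where they give \eqref{eq:Tstar}.
\end{proof}

After $T_*$ the neurons interact again. Let $\bar\vartheta_i=\sgn(Z_i^{u_i}(t_\circ))u_i$ and $S_\vartheta=\sum_{i:\bar\vartheta_i=\vartheta}\|W_i\|^2$.

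\begin{prop}\label{prop:cone}
Fix $\beta<1/8$ and a small $\varepsilon>0$. Let $\lambda$ be large and $\kappa$ small in terms of $\beta$ and $\varepsilon$, and let $p_0$ be small. Then on $[T_*,d^D]$, with constants depending only on $\beta$,
\[
P=O(1),\qquad\frac{W_i}{\|W_i\|}=\bar\vartheta_i+O(\varepsilon),\qquad\frac{v_i}{\|W_i\|}=\sgn(a_i^\infty)+O(\varepsilon),
\]
and for each $\vartheta\in\{\bar\vartheta_1,\dots,\bar\vartheta_K\}$,
\begin{equation}\label{eq:S}
\frac d{dt}\log S_\vartheta=\tfrac12\big(\sigma(-S_\vartheta)-4\beta\big)+O(\varepsilon).
\end{equation}
\end{prop}
\begin{proof}
Consider the cone $\{x\ge1-\varepsilon^2,\ |q-1|\le\varepsilon\}$, in which $|z|\le\sqrt2\,\varepsilon$. By Lemma~\ref{lem:planar} and Proposition~\ref{prop:regrow}, we have $\Lambda>\beta$, and every neuron is in the interior of the cone at $T_*$. We argue up to the first time at which a neuron leaves the cone or $P$ reaches $12(S_*+1)$.

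For a sample from the cluster $\vartheta$,
\[
\|f(Y)-f(\vartheta)\|_{L^2}\le\lambda^{-1/2}\sum_j|v_j|\,\|W_j\|\le\lambda^{-1/2}P .
\]
So on that cluster $\res=s_\vartheta p_\vartheta+O_{L^2}(\lambda^{-1/2})$, uniformly in $K$. Here $s_{\pm\mu}=1$, $s_{\pm\nu}=-1$ and $p_\vartheta=\sigma(-s_\vartheta f(\vartheta))\ge\sigma(-P)\ge c$.

By symmetry, consider a neuron with $\bar\vartheta_i=\mu$. It is active on the cluster $\mu$ and inactive on $-\mu$, except with probability $e^{-\lambda/8}$. Hence for some $p'\in[0,1]$,
\[
\alpha=\tfrac14(p_\mu x-p'|z|)+O(\lambda^{-1/2}),\qquad b^\mu=\tfrac14p_\mu+O(\lambda^{-1/2}).
\]
In particular $\alpha\ge p_\mu/8$. Substituting in \eqref{eq:true},
\[
\dot x\ge\tfrac14qp_\mu(1-x^2)-O(\lambda^{-1/2}+\kappa),\qquad\dot q=(1-q^2)\alpha+O(\kappa).
\]
For $\lambda$ large and $\kappa$ small, the flow points inward on the boundary of the cone. So no neuron leaves the cone first.

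Inside the cone, $\frac d{dt}\log\|W_i\|=\frac14p_{\bar\vartheta_i}-\beta+O(\varepsilon)$. Also $s_\vartheta f(\vartheta)=S_\vartheta+O(\varepsilon P)$, because $g(\bar\vartheta_j\cdot\vartheta)=\one_{\bar\vartheta_j=\vartheta}$. This proves \eqref{eq:S}. Since $\sigma(-S_*)=4\beta$, equation \eqref{eq:S} keeps each $S_\vartheta$ below $S_*+\frac12$. Thus $P\le3\sum_\vartheta S_\vartheta$ never reaches $12(S_*+1)$.
\end{proof}

\section{Proofs of main theorems}\label{sec:proofs}

\subsection{Alignment and outliers}
Given the training run, $\widehat H_{ij}/(\|W_i\|\|W_j\|)$ is an average of at least $d$ independent, uniformly sub-exponential variables. Apply Bernstein's inequality and a union bound over polynomially many steps. With probability $1-o(1)$, at all of these steps,
\begin{equation}\label{eq:conc}
\|\widehat H-\E\widehat H\|\le d^{-1/3}\|W\|_F^2,
\end{equation}
where the expectation is over the test data. The same holds for $\widehat G$.

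\begin{proof}[\textbf{Proof of Theorem~\ref{thm:align}}]
The alignment of $W_i$ is $(x_i^2+z_i^2)^{1/2}$, which is $o(1)$ up to $t_\circ$ by \eqref{eq:linbounds}. Since $\varsigma'>\max_jt_j+2L$, Proposition~\ref{prop:escape} gives $\eta\ell_i=t_i+o(L)$, $\vartheta_i^d=\bar\vartheta_i$, and the last two assertions of the theorem. Hence
\[
2\lambda\sqrt{\ell_i/(\pi d)}=2\omega\sqrt{\delta\ell_i}=L+\chi_i^d+o(1).
\]
By Proposition~\ref{prop:linear}, $(\chi_i^d,\bar\vartheta_i)_i\Rightarrow(\chi_i,\vartheta_i)_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:first}}]
Between step $d\log d$ and time $t_\circ$ we have $P\le C\theta^2(1+t)=o(1)$. If $\beta>\Lambda$, then \eqref{eq:logP} gives $\log P\le-(\beta-\Lambda)t$ on $[t_\circ,\varsigma']$. So $\varsigma'=d^D$, which proves (1).

Let $\beta<\Lambda$. Always $\|\E\widehat H\|\le CP$. If $P\le p_0$, then
\[
\E\widehat H_{ii}=\tfrac14\E[g(W_i\cdot Y)^2]+O(P\|W_i\|^2)\ge\frac{\|W_i\|^2}{16\lambda}.
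\]
Together with \eqref{eq:conc} and $|q_i|\le2$, this gives $\|\widehat H\|\asymp P$ on $[t_\circ,T_*]$. Since $P$ grows exponentially after $\varsigma'$, we get $T_*-O(1)\le\eta\ell_H\le T_*$ for small $h_0$. The limit law now follows from \eqref{eq:Tstar}.

The $\chi_i$ are almost surely distinct, because $\xi$ is nondegenerate. So the gaps between the $t_i$ are of order $L$. By \eqref{eq:Tstar}, every row of $W$ other than the first to align tends to zero at step $\ell_H$, and so do the corresponding entries of $\widehat H$. The proof for $\widehat G$ is the same, since $\res^2=\frac14+O(|f|)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:final}}]
Constants here depend only on $\beta$, so it suffices to obtain errors $O(\varepsilon)$. Let $g_\vartheta=(\|W_i\|\one_{\bar\vartheta_i=\vartheta})_{i\le K}$. These four vectors are orthogonal, with $|g_\vartheta|^2=S_\vartheta$, and $k_d$ of them are nonzero. By Proposition~\ref{prop:cone}, $g(W\vartheta)=g_\vartheta+O(\varepsilon)$. On the cluster $\vartheta$ we have $\|g(WY)-g(W\vartheta)\|_{L^4}\le C\lambda^{-1/2}\|W\|_F$. So after $T_*$, by \eqref{eq:conc},
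\begin{gather*}
\widehat H=\tfrac14\sum_\vartheta\sigma'(S_\vartheta)g_\vartheta^{\otimes2}+O(\varepsilon),\qquad
\widehat G=\tfrac14\sum_\vartheta\sigma(-S_\vartheta)^2g_\vartheta^{\otimes2}+O(\varepsilon),\\
v=\sum_\vartheta s_\vartheta g_\vartheta+O(\varepsilon).
\end{gather*}

For a chosen mean $\vartheta$, let $t_\vartheta=\min\{t_i:\bar\vartheta_i=\vartheta\}$. By \eqref{eq:Tstar}, $\log S_\vartheta(T_*)=-2\Lambda(t_\vartheta-t_{\min})+o(L)$. While $S_\vartheta\le\varepsilon$, the rate in \eqref{eq:S} is $2(\frac18-\beta)+O(\varepsilon)=2(\Lambda-\beta)+O(\varepsilon)$. So $S_\vartheta$ reaches $\varepsilon$ at time
\[
T_*+(1+O(\varepsilon))\frac{\Lambda}{\Lambda-\beta}(t_\vartheta-t_{\min})+o(L)=T_*+O(L).
\]
By \eqref{eq:S}, after a further bounded time it equals $S_*+O(\varepsilon)$ and remains so. Finally, $\sigma(-S_*)=4\beta$ and $\sigma'(S_*)=4\beta(1-4\beta)$. The claims follow from Proposition~\ref{prop:cone}, Weyl's inequality and the Davis--Kahan theorem.
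\end{proof}

\subsection{The law of the rank}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:repel}}]
Fix $a^0$ with nonzero entries of distinct moduli. Constants in this proof do not depend on $\lambda$. By \eqref{eq:ainf}, $a(t)=a^0+O(1/\lambda)$, so $a^0$ is admissible for large $\lambda$. By symmetry it suffices to treat $X=X^\mu$. Suppose that $a_1^0>0$ is the largest entry.

Let $Q_i=r_i^2/a_i^2$. By \eqref{eq:balance}, $\dot Q_i=\kappa\E[\res^2\one_i]+2(1-Q_i)\dot a_i/a_i$. Both $|\dot a|$ and $\E\tau^2$ are $O(\theta^2(1+t)/\lambda)$. Therefore
\[
Q_i=(a_i^0)^{-2}+\tfrac\kappa8t+O(1/\lambda)
\]
uniformly in $t$. So the $r_i$ are comparable, and \eqref{eq:psibound} gives $|\tilde J|\le C\theta^2$. For $l\ne1$,
\[
c\sqrt\lambda\,(1+t)^{-3/2}\le\Delta_l:=\gamma\Big(\frac{a_1}{r_1}-\frac{a_l}{r_l}\Big)\le C\sqrt\lambda,\qquad\text{and hence}\quad\theta^2\le C\lambda^{-1/2}\Delta_l .
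\]
Fix $j\ne1$ with $a_j^0>0$. By \eqref{eq:ode}, $R_{1j}\ge-C/\lambda$, so $\E[\one_1\one_j]\ge\frac15$. Then \eqref{eq:dpsi} gives $\tilde J_{j1}\ge c\theta^2$.

Let $E_i(t)=\exp\int_0^t(\gamma a_i/r_i-\tilde J_{ii})\,ds$ and $V=X/E_1$. For $i\in\{1,j\}$ we have $\gamma a_i/r_i\ge c\sqrt{\lambda/(1+t)}$, so $\int_0^\infty E_i^{-2}dt\le C\lambda^{-1/2}$. The drift matrix of $V$ is $-\diag(0,\Delta_2,\dots,\Delta_K)+O(\theta^2)$, and its $(1,1)$ entry is zero. Gronwall's inequality gives $\sup_t\|V\|_{L^2}\le C$. Duhamel's formula and $\theta^2\le C\lambda^{-1/2}\Delta_l$ then give, in turn,
\[
\|V_l(t)\|_{L^2}\le Ce^{-\int_0^t\Delta_l}+C\lambda^{-1/4}\quad(l\ne1),\qquad\sup_t\|V_1(t)-X_1(0)\|_{L^2}\le C\lambda^{-1/4}.
\]
By \eqref{eq:rate} for the limiting system, $\xi_i$ is a positive deterministic multiple of $\lim_tX_i/E_i$ when $a_i^0>0$. So $\xi_1$ has the sign of $X_1(0)$ with probability tending to one. Next,
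\[
\lim_{t\to\infty}\frac{X_j}{E_j}=X_j(0)+\int_0^\infty\frac{dM_j^\mu}{E_j}-\sum_{l\ne j}\int_0^\infty\frac{E_1}{E_j}\tilde J_{jl}V_l\,dt .
\]
Let $I=\int_0^\infty(E_1/E_j)\theta^2dt$. This is finite, and $I\ge e^{c\sqrt\lambda}$ because $E_1/E_j\asymp e^{\int_0^t\Delta_j}$. The first two terms above are $O_{L^2}(1)$. For $l\neq 1,j$, split the integral at $t=\lambda^{-1/4}$. The two parts have $L^2$ norms at most $e^{C\lambda^{1/4}}$ and $C\lambda^{-1/4}I$. The term $l=1$ contributes
\[
-X_1(0)\int_0^\infty\frac{E_1}{E_j}\tilde J_{j1}\,dt+O_{L^2}(\lambda^{-1/4}I),
\]
and the integral here is at least $cI$. So $\xi_j$ has the sign of $-X_1(0)$ with probability tending to one.

Consequently $k=\min(K_+,2)+\min(K-K_+,2)$ with probability tending to one, where $K_+$ is the number of positive entries of $a^0$. Averaging over $a^0$, for which $K_+\sim\mathrm{Bin}(K,\frac12)$, finishes the proof.
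\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:attract}}]
Now $J=0$, $a$ is constant and $r_i^2=1+\kappa a_i^2t/8$. Consider the neurons with $a_i>0$. Given $a$, the others are independent of these and obey the same formulas with $|a_i|$. Write $R_{ij}=r_ir_j\cos\Theta_{ij}$. Then $\E[\one_i\one_j]=\frac12(1-\Theta_{ij}/\pi)$ and $\dot R_{ij}=\frac\kappa8a_ia_j(1-\Theta_{ij}/\pi)\ge0$. In particular $\Theta_{ij}\le\pi/2$. Let
\[
\varphi_{a_i}(t)=\exp\Big(-\int_0^t\frac{\gamma a_i}{r_i}\,ds\Big)=e^{-k_0(r_i-1)/a_i}.
\]
Up to a positive factor, $\xi_i$ equals $X_i^\mu(0)+\Xi_i$, where $\Xi_i=\int_0^\infty\varphi_{a_i}dM_i^\mu$. The vector $\Xi$ has covariance
\[
\Gamma_{ij}=c_1a_ia_j\int_0^\infty\varphi_{a_i}\varphi_{a_j}\Big(1-\frac{\Theta_{ij}}\pi\Big)dt,\qquad c_1=\frac{c_\delta}8\Big(\frac12+\frac1\lambda\Big).
\]
Changing variables from $t$ to $r_i$ gives $\Gamma_{ii}=(\lambda+2)\big(\frac{a_i}{2k_0}+\frac{a_i^2}{4k_0^2}\big)$.

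\emph{Part (1).} When all $a_i=1$, the same change of variables shows that the $\xi_i$ are equicorrelated, with correlation \eqref{eq:rho}. Two of them have opposite signs with probability $\pi^{-1}\arccos\varrho$. This gives the formula at $K=4$.

Let $\Phi$ be the standard Gaussian distribution function and $b=\sqrt{\varrho/(1-\varrho)}$. The probability that $j$ of the $\xi_i$ are all positive is $\E[\Phi(b\mathsf Z)^j]$, whose decay is known \cite{PSZ}. For completeness, fix $\varepsilon>0$. The integrand tends to one on $\{b\mathsf Z\ge(1+\varepsilon)\sqrt{2\log j}\}$. It is smaller than any power of $1/j$ on $\{b\mathsf Z\le(1-\varepsilon)\sqrt{2\log j}\}$. So the expectation is $j^{-1/b^2+o(1)}$. Both sign groups have size between $K/4$ and $K$, except with exponentially small probability. Part (1) follows.

\emph{Part (2).} Let $p$ be the probability that $\xi_i>0$ for every $i$ with $a_i>0$. By symmetry, $p\le\bP(k<4)\le4p$.

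For the upper bound, except with probability $e^{-c\sqrt K}$ there are at least $j=\lceil c\sqrt K\rceil$ neurons with $0<a_i\le K^{-1/2}$. Restrict $\Xi$ to $j$ of them. Then $\Tr\Gamma\le C$, so $\bP(|\Xi|^2>j)\le2e^{-cj}$. If $|\Xi|^2\le j$, at least $3j/4$ of these neurons have $\Xi_i\le2$. Given $\Xi$, their $\xi_i$ are all positive with probability at most $\Phi(2)^{3j/4}$. Hence $p\le e^{-c\sqrt K}$ for large $K$.

For the lower bound, let $\mathsf B$ be an independent Brownian motion and put
\[
\xi_i'=\sqrt{1+\Gamma_{ii}/2}\;X_i^\mu(0)+\sqrt{c_1/2}\;a_i\int_0^\infty\varphi_{a_i}\,d\mathsf B .
\]
This vector has the same variances as $X^\mu(0)+\Xi$. Its covariances are no larger, since $\Theta_{ij}\le\pi/2$. Given $\mathsf B$, the pairs $(a_i,\xi_i')$ are i.i.d. So Slepian's inequality gives $p\ge\E(1-F(\mathsf B))^K$, where $F(\mathsf B)=\bP(a_1>0,\ \xi_1'\le0\mid\mathsf B)\le\frac12$. By the Cameron--Martin formula and Jensen's inequality, for every $\phi\in L^2(0,\infty)$,
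\begin{equation}\label{eq:CM}
\log p\ge-\tfrac12\|\phi\|_2^2-2K\,\E F\Big(\mathsf B+\int_0^\cdot\phi\Big).
\end{equation}
Take $\phi(t)=C_2\sqrt{\log_+(\sqrt K/t)}$, so that $\|\phi\|_2^2=C_2^2\sqrt K$. We have $\varphi_a(t)\ge e^{-\gamma at}$ and $\varphi_a(t)\ge e^{-\omega\sqrt t}$. Use the first bound on $[0,1/a]$ when $a\le1$, and the second on $[0,1]$ when $a>1$. The shift then moves $\xi_1'$ up by at least
\[
c\,C_2\sqrt{\log_+\big((a_1\wedge1)\sqrt K\big)}
\]
standard deviations. For large $C_2$, the expectation in \eqref{eq:CM} is therefore at most
\[
\E\min\big\{1,\ (|a_1|\wedge1)^{-2}K^{-1}\big\}\le CK^{-1/2}.
\]
Thus $\log p\ge-C\sqrt K$.
\end{proof}

\end{document}
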